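# Order $p$ quantum Wasserstein distances from queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beatty and Stilck França proposed quantum Wasserstein distances of every order $p$, built from separable couplings, and left open the triangle inequality and Kantorovich–Rubinstein duality. We show that for the Hamming geometry on $n$ qubits both fail by a factor linear in $n$, and we construct a replacement. It is a metric for all $1\le p\le\infty$ and has an exact dual for finite $p$. It equals the distance of De Palma, Marvian, Trevisan and Lloyd at $p=1$, and the classical $p$-Wasserstein distance on diagonal states. It also has an operational meaning: it measures how many qudits the holder of a purification must query, in superposition, to turn one state into the other. We use this meaning to prove a transportation inequality of every order for product states, with optimal dependence on the number of qudits, the entropy and the order. In particular, any state $\rho\le e^k\sigma$ can be produced from a product state $\sigma$ to accuracy $\epsilon$ with $O(\sqrt{n(k+\log(1/\epsilon))})$ queries.

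## 1. Introduction

The classical Wasserstein distances owe their usefulness to a combination of properties. They are metrics, they have dual formulations, and they describe an actual rearrangement of mass. On product spaces they also obey transportation inequalities, which express the concentration of measure. Quantum generalisations have had to give up some of these properties [Bea25].

For $n$ qudits, the established distance is the norm $\|\cdot\|_{W_1}$ of De Palma, Marvian, Trevisan and Lloyd [DMTL21]. It exists only at order one, and its definition decomposes $\rho-\sigma$ without describing a process that turns $\rho$ into $\sigma$. Beatty and Stilck França [BSF24] addressed both points with distances $W_p^d$, defined from separable couplings and a metric $d$ on pure states. They asked whether these satisfy the triangle inequality, and whether $W_1^d$ equals its dual norm.

In this work we let the elements of a transport plan take place at different times, so that mass may be recombined and decomposed afresh along the way. The resulting distances $\mathbb W_p$ are metrics with an exact dual, for any geometry specified by elementary moves. In the Hamming geometry they reproduce both $\|\cdot\|_{W_1}$ and the classical distances of all orders (Theorem 9). We prove three main results about this geometry.

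The first is operational (Theorem 12). Suppose an agent holds a purification of $\rho$ and accesses the system one qudit at a time, choosing the qudit in superposition. Then $\|\rho-\sigma\|_{W_1}$ is exactly the optimal expected number of accesses needed to produce $\sigma$, and $\mathbb W_\infty$ is the optimal worst-case number. The intermediate orders control how quickly the error falls as more accesses are allowed.

The second is a transportation inequality (Theorem 13). For every product state $\sigma$ and every state $\rho$,
$$\mathbb W_p(\rho,\sigma)\le C\sqrt{n\Big(D_\alpha(\rho\|\sigma)+\frac{\alpha}{\alpha-1}\,p\Big)},\qquad 1<\alpha\le\infty,$$
where $D_\alpha$ is the sandwiched Rényi divergence and $C$ is universal. The quantum Marton inequality of [DMTL21] bounds the mean transport cost. This inequality bounds all its moments at the Gaussian rate. Its proof uses the operational meaning in an essential way, since the transport is built from quantum search and amplitude amplification.

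The third shows that couplings had to be replaced (Theorem 19). In the Hamming geometry, both questions of [BSF24] have a negative answer, and no constant factor repairs either statement.

## 2. Basic concepts and notation

### 2.1 Classical optimal transport

For probability measures $\mu,\nu$ on a finite metric space $(X,d)$, the distance $\mathcal W_p(\mu,\nu)$ is the least $L^p$ norm of $d(x,y)$ under a coupling of $\mu$ and $\nu$. For finite $p$, Kantorovich duality [Vil09, Chapter 5] states that
$$\mathcal W_p(\mu,\nu)^p=\max_f\Big\{\sum_y\nu(y)\min_z\big[f(z)+d(z,y)^p\big]-\sum_x\mu(x)f(x)\Big\}.\tag{1}$$

### 2.2 Quantum information framework

All Hilbert spaces are finite-dimensional and all logarithms are natural. "Positive" means positive semidefinite. The letter $C$ denotes a universal constant that may change from line to line.

We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity and $\mathsf B=\sqrt{2-2F}$ for the Bures distance. By Uhlmann's theorem, $\mathsf B(\rho,\sigma)$ is the least distance from a given purification of $\rho$ to a purification of $\sigma$. Equivalently, if $X$ is a square matrix with $XX^\dagger=\rho$, it is the least value of $\|X-Y\|_2$ subject to $YY^\dagger=\sigma$.

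States $a,b$ of $n$ qudits are **neighbours** if $\operatorname{Tr}_ia=\operatorname{Tr}_ib$ for some qudit $i$. The distance $\|\rho-\sigma\|_{W_1}$ is the minimum of $\sum_jq_j$ over decompositions $\rho-\sigma=\sum_jq_j(a_j-b_j)$ with $q_j\ge0$ and $a_j,b_j$ neighbours. For a product state $\sigma$, the quantum Marton inequality [DMTL21] bounds it by the relative entropy:
$$\|\rho-\sigma\|_{W_1}\le\sqrt{\tfrac n2D(\rho\|\sigma)}.\tag{2}$$

For $1<\alpha<\infty$, the sandwiched Rényi divergence is
$$D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha.$$
Its limit $D_\infty(\rho\|\sigma)$ is the least $k$ with $\rho\le e^k\sigma$, and $D\le D_\alpha\le D_\infty$. We need one smoothing bound [Tom16, Section 6.4]. For $1<\alpha\le\infty$ and $0<\epsilon<1$ there is a positive operator $\tilde\rho$ with
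$$\operatorname{Tr}\tilde\rho\le1,\qquad F(\rho,\tilde\rho)\ge\sqrt{1-\epsilon^2},\qquad\tilde\rho\le(2/\epsilon^2)^{1/(\alpha-1)}e^{D_\alpha(\rho\|\sigma)}\sigma.\tag{3}$$

## 3. Motivations and definitions

In [BSF24], a transport plan is a pair of pure-state decompositions $\rho=\sum_jq_j\psi_j$ and $\sigma=\sum_jq_j\varphi_j$ with common weights. The distance $W_p^d(\rho,\sigma)$ is the infimum of $(\sum_jq_jd(\psi_j,\varphi_j)^p)^{1/p}$. Two such plans cannot be composed when they decompose the intermediate state differently. We therefore allow composition from the start.

Fix a set of **moves** $(a,b,\ell)$, where $a,b$ are states and $\ell>0$ is a length. We assume that the set is closed under exchanging $a$ and $b$.

**Definition 1.** Let $\rho,\sigma$ be positive operators of equal trace. A **timed plan** $Q$ from $\rho$ to $\sigma$ is a finite list of entries. Entry $j$ consists of a mass $q_j>0$, a move $(a_j,b_j,\ell_j)$ and times $0\le s_j<t_j\le1$. We require that the **stock**
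$$S_Q(t)=\rho-\sum_{j:\,s_j\le t}q_ja_j+\sum_{j:\,t_j\le t}q_jb_j$$
is positive for all $t\in[0,1]$, and that $S_Q(1)=\sigma$.

Thus entry $j$ withdraws $q_ja_j$ at time $s_j$ and delivers $q_jb_j$ at time $t_j$. Its **speed** is $v_j=\ell_j/(t_j-s_j)$. The plans of [BSF24] correspond to taking every time interval to be $[0,1]$.

**Definition 2.** For $1\le p<\infty$ let $\operatorname{cost}_p(Q)=\sum_jq_j(t_j-s_j)v_j^p$. We define
$$\mathbb W_p(\rho,\sigma)=\inf_Q\operatorname{cost}_p(Q)^{1/p},\qquad\mathbb W_\infty(\rho,\sigma)=\inf_Q\max_jv_j,$$
where the empty plan has value zero. The set of moves is a **geometry** if there are finite constants $\kappa,R$ such that every move has $\|a-b\|_1\le\kappa\ell$, and all states have $\mathbb W_\infty(\rho,\sigma)\le R$.

We do not insist that distances between pure states be independent of $p$, because that principle conflicts with the classical theory. The two states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$ lie within $n/2+1$ of $|0^n\rangle$ in $\|\cdot\|_{W_1}$. Their average is diagonal, and its classical distance from $0^n$ is $2^{-1/p}n$. For $p>1$ and large $n$, no distance with a jointly convex $p$th power can reproduce both values.

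### 3.1 Other approaches

The distances of Carlen and Maas [CM14] and of De Palma and Trevisan [DT21] are of order two. Gao, Ji and Yu [GJY26] showed that in dimension at least three, no fixed cost operator makes the optimal coupling cost or its square root a metric, and they asked for a replacement. Miller [Mil26] proved the triangle inequality for $W_2^d$ when $d$ is the Hilbert–Schmidt distance.

The closest construction to ours is Borsoni's [Bor25]. He showed that the triangle inequality for $W_p^d$ fails for some metrics $d$, passed to the metric envelope, and obtained a dual formula at $p=1$. For moves between pure states, Proposition 8 recovers that formula. Our cost is a discrete form of the Benamou–Brenier action [BB00].

The operational results adapt methods from query complexity. Describing a query algorithm by its reduced states is due to Barnum, Saks and Szegedy [BSS03]. The notion of expected query cost and the use of a catalyst are due to Belovs and Yolcu [BY23]. Yolcu [Yol22] extended these ideas to control problems.

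Quantum blowing-up lemmas [OW09, BT26] show that enlarging a subspace by operators of low weight captures almost all of a product state. Theorem 13 has the same Gaussian scale, but it carries the whole product state onto a prescribed target by a physical process.

## 4. General properties

Throughout this section we fix a geometry.

**Proposition 3.**

1. For finite $p$, $\mathbb W_p^p$ is jointly subadditive and homogeneous on positive operators, and hence jointly convex. The balls of $\mathbb W_\infty$ are convex.
2. On states, $\mathbb W_p$ is nondecreasing in $p$ and is a metric for every $1\le p\le\infty$.
3. Let $p$ be finite. If states satisfy $\rho-\sigma=\epsilon(\omega_+-\omega_-)$ with $\epsilon\ge0$, then
$$\mathbb W_p(\rho,\sigma)\le\epsilon^{1/p}\big(\mathbb W_p(\rho,\omega_-)+\mathbb W_p(\sigma,\omega_+)\big).\tag{4}$$
In particular $\mathbb W_p(\rho,\sigma)\le2R(\frac12\|\rho-\sigma\|_1)^{1/p}$, so $\mathbb W_p$ is continuous.

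*Proof.* Part 1 follows by rescaling masses and taking unions of plans.

For states, positivity of the stock implies that the mass in transit is at most one at all times. Hence $\sum_jq_j(t_j-s_j)\le1$, and Hölder's inequality gives monotonicity in $p$. Since $\rho-\sigma=\sum_jq_j(a_j-b_j)$, we have $\|\rho-\sigma\|_1\le\kappa\mathbb W_1(\rho,\sigma)$, which gives faithfulness. Reversing time and all moves gives symmetry, because the reversed stock at time $t$ is the left limit $S_Q((1-t)^-)$, where $S_Q(0^-)=\rho$.

For the triangle inequality, compress two consecutive plans of costs $A^p$ and $B^p$ into $[0,\theta]$ and $[\theta,1]$. The total cost is $\theta^{1-p}A^p+(1-\theta)^{1-p}B^p$, whose infimum over $\theta$ is $(A+B)^p$. For $p=\infty$, use $\max\{A/\theta,B/(1-\theta)\}$.

For part 3 we use the intermediate state from [Win16],
$$\tau=\frac{\rho+\epsilon\omega_-}{1+\epsilon}=\frac{\sigma+\epsilon\omega_+}{1+\epsilon}.$$
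Convexity gives $\mathbb W_p(\rho,\tau)^p\le\epsilon\,\mathbb W_p(\rho,\omega_-)^p$, and similarly for $\sigma$. ∎

Contraction needs to be checked only on moves, as in the classical path coupling method.

**Proposition 4.** If a channel $\Lambda$ satisfies $\mathbb W_p(\Lambda a,\Lambda b)\le K\ell$ for every move, then $\mathbb W_p(\Lambda\rho,\Lambda\sigma)\le K\,\mathbb W_p(\rho,\sigma)$ for all states.

*Proof.* Replace entry $j$ of a plan $Q$ by a nearly optimal plan from $q_j\Lambda a_j$ to $q_j\Lambda b_j$, compressed into $[s_j,t_j]$. The new stock is $\Lambda S_Q(t)$ plus the stocks of the inserted plans in progress, so it is positive. Summing the costs, or taking the largest speed, gives the claim. ∎

Up to a factor of four, $\mathbb W_p$ dominates every candidate with the same convexity. Our upper bounds therefore apply to all such candidates. The proof is in Appendix A.

**Proposition 5.** Let $p$ be finite. Let $\Delta$ be a metric on states such that $\Delta^p$ is jointly convex and $\Delta(a,b)\le\ell$ for every move. Then $\Delta\le4^{1-1/p}\,\mathbb W_p$.

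### 4.1 Dual picture

**Theorem 6.** For finite $p$ and all states $\rho,\sigma$,
$$\mathbb W_p(\rho,\sigma)^p=\sup\big\{\operatorname{Tr}H_1\sigma-\operatorname{Tr}H_0\rho\big\}.$$
The supremum is over families $(H_t)_{t\in[0,1]}$ of Hermitian operators such that, for all $s<t$ and all moves,
$$H_t\le H_s,\qquad\operatorname{Tr}H_tb-\operatorname{Tr}H_sa\le\frac{\ell^p}{(t-s)^{p-1}}.\tag{5}$$

*Proof.* Let $V$ be the space of finitely supported Hermitian-valued functions $y$ on $[0,1]$ with $\sum_t\operatorname{Tr}y(t)=0$. Write $a\delta_s$ for the function equal to $a$ at $s$ and zero elsewhere. For $s<t$, consider two kinds of generators:

- $b\delta_t-a\delta_s$ for a move $(a,b,\ell)$, with price $\ell^p/(t-s)^{p-1}$;
- $\omega(\delta_t-\delta_s)$ for a state $\omega$, with price zero.

Let $\phi(y)\in[0,\infty]$ be the infimum of the price of a nonnegative combination of generators equal to $y$. The function $\phi$ is sublinear.

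Put $x=\sigma\delta_1-\rho\delta_0$. In a combination equal to $x$, summing the values at times up to $t<1$ shows that the stock at $t$ is the sum of the free generators in progress. It is therefore positive. Conversely, a plan gives such a combination by carrying its stock between consecutive event times. Thus $\phi(x)=\mathbb W_p(\rho,\sigma)^p$.

Every linear functional on $V$ has the form $L(y)=\sum_t\operatorname{Tr}H_ty(t)$, and (5) says exactly that $L\le\phi$. So the supremum is at most $\phi(x)$.

Suppose now that $\rho,\sigma\ge2\epsilon\mathbb I$ with $\epsilon>0$. Given $y\in V$, choose times $0=u_0<\dots<u_m=1$ containing its support, and put $Y_k=\sum_{i\le k}y(u_i)$. Then
$$x+\eta y=\sum_{k<m}(\epsilon\mathbb I-\eta Y_k)(\delta_{u_{k+1}}-\delta_{u_k})+(\sigma-\epsilon\mathbb I+\eta Y_m)\delta_1-(\rho-\epsilon\mathbb I)\delta_0.$$
Since $\operatorname{Tr}Y_m=0$, this has finite price for small $|\eta|$. The one-sided directional derivative $\phi'$ of $\phi$ at $x$ is therefore finite and sublinear on $V$. It satisfies $\phi'\le\phi$ and $\phi'(-x)=-\phi(x)$. The Hahn–Banach theorem gives a linear $L\le\phi'$, and this $L$ has $L(x)\ge\phi(x)$.

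For general states, mix both with a fraction $\epsilon$ of the maximally mixed state. Since $H_1\le H_0$, the new supremum is at most $1-\epsilon$ times the old one. Letting $\epsilon\to0$ and using continuity finishes the proof. ∎

At order one the timing turns out to be irrelevant. A **flow** from $\rho$ to $\sigma$ is a finite decomposition $\rho-\sigma=\sum_jq_j(a_j-b_j)$ into moves with positive masses. A flow need not be executable, since it may withdraw mass that is not present. A small catalyst removes this obstacle, as in [BY23].

**Lemma 7.** Given a flow and an integer $T\ge1$, put $c=\frac1T\sum_jq_ja_j$. Running all moves of the flow with masses $q_j/T$, in each of $T$ equal consecutive intervals, is a timed plan from $\rho+c$ to $\sigma+c$.

*Proof.* On $[k/T,(k+1)/T)$ the stock is $(1-k/T)\rho+(k/T)\sigma$, which is positive. ∎

**Proposition 8.** For all states,
$$\mathbb W_1(\rho,\sigma)=\inf_{\text{flows}}\sum_jq_j\ell_j=\max\big\{\operatorname{Tr}H(\rho-\sigma):\operatorname{Tr}H(a-b)\le\ell\text{ for every move}\big\}.$$

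*Proof.* Every plan gives a flow of the same cost. Conversely, Lemma 7 bounds the distance between the normalisations of $\rho+c$ and $\sigma+c$ by $\sum_jq_j\ell_j$. Let $T\to\infty$ and use continuity. The middle expression is a norm of $\rho-\sigma$, and the last equality is duality of finite-dimensional norms. ∎

## 5. Special instances

### 5.1 The Hamming cube and finite metric spaces

In the **Hamming geometry** on $n$ qudits, the moves are the pairs of neighbours, each with length one. Resetting the qudits one at a time takes any state to $|0^n\rangle$, so we may take $R=2n$.

A finite metric space $(X,d)$ defines a geometry on $\mathbb C^X$ in a similar way. For $x\ne y$ let $P_{xy}=\mathbb I-|x\rangle\langle x|-|y\rangle\langle y|$. We declare $(a,b,d(x,y))$ to be a move whenever $P_{xy}aP_{xy}=P_{xy}bP_{xy}$. To see that $R$ is finite, fix $x$ and apply
$$a\mapsto P_{xy}aP_{xy}+(1-\operatorname{Tr}P_{xy}a)|x\rangle\langle x|$$
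for each $y\ne x$ in turn. This takes any state to $|x\rangle$.

**Theorem 9.** In both geometries, for every $1\le p\le\infty$,
$$\mathbb W_p(\rho,\sigma)\ge\mathcal W_p(\operatorname{diag}\rho,\operatorname{diag}\sigma),$$
with equality for diagonal states. In the Hamming geometry, $\mathbb W_1(\rho,\sigma)=\|\rho-\sigma\|_{W_1}$ for all states.

*Proof.* The last claim is Proposition 8. Basis states satisfy $\mathbb W_\infty(|x\rangle\langle x|,|y\rangle\langle y|)\le d(x,y)$. Taking the union of such plans along a classical coupling gives $\mathbb W_p\le\mathcal W_p$ on diagonal states.

For the lower bound, let $p$ be finite and let $f$ attain the maximum in (1). Define diagonal operators by $H_0=f$ and
$$H_t(y)=\min_z\big[f(z)+d(z,y)^p/t^{p-1}\big].$$
The triangle inequality and convexity give $H_t(y)-H_s(x)\le d(x,y)^p/(t-s)^{p-1}$ for $s<t$. Taking $x=y$ gives the first condition in (5). For every move $(a,b,\ell)$, the diagonals of $a$ and $b$ have a coupling supported on pairs at distance at most $\ell$, which gives the second. Theorem 6 now yields the bound. The case $p=\infty$ follows by monotonicity. ∎

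Tensor products of single-qudit channels map neighbours to neighbours. By Proposition 4 they contract every $\mathbb W_p$ in the Hamming geometry, and product unitaries are isometries.

### 5.2 Metrics on pure states

Let $d$ be a bounded metric on pure states that dominates a multiple of the trace distance. Take the moves $(\psi,\varphi,d(\psi,\varphi))$ with $\psi\ne\varphi$. In finite dimension, a countable convex combination of points is also a finite convex combination of those points, so the plans of [BSF24] may be taken finite. Hence $\mathbb W_p\le W_p^d$.

By Proposition 8, $\mathbb W_1$ is the dual norm $\|\cdot\|_{DW_1^d}$ of [BSF24]. If $d$ is induced by a norm, every flow costs at least the norm of $\rho-\sigma$. In that case $\mathbb W_p$ is a metric extending $d$ to mixed states, for every $p$.

## 6. Applications

From here on we work in the Hamming geometry.

### 6.1 Operational interpretation in terms of queries

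**Definition 10.** Let $\mathcal R$ be a workspace held by an agent. A **query** is a unitary $\sum_{i=0}^nU_iP_i$ on the system and $\mathcal R$. Here $P_0,\dots,P_n$ are orthogonal projectors on $\mathcal R$ that sum to the identity, and $U_0=\mathbb I$. For $i\ge1$, the unitary $U_i$ acts on qudit $i$ and $\mathcal R$ and commutes with $P_i$.

A **$T$-query protocol** is a product of at most $T$ queries and any number of unitaries on $\mathcal R$. Its **expected number of queries** on a given input is the sum of $1-\|P_0\zeta\|^2$ over its queries, where $\zeta$ is the vector entering the query. It **converts** $\rho$ into $\sigma$ if it maps a purification of $\rho$ to a purification of $\sigma$.

We say that positive operators $x,y$ are joined by a **round** if they have decompositions $x=\sum_{i=0}^nx_i$ and $y=\sum_{i=0}^ny_i$ into positive operators, with $x_0=y_0$ and $\operatorname{Tr}_ix_i=\operatorname{Tr}_iy_i$ for $i\ge1$. The mass of the round is $\sum_{i\ge1}\operatorname{Tr}x_i$.

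**Lemma 11.** A query changes the reduced state of the system by a round of mass $1-\|P_0\zeta\|^2$. Conversely, any sequence of $T$ rounds is realised by a $T$-query protocol. Its initial and final purifications may be prescribed in any sufficiently large workspace.

*Proof.* Given a query, let $x_i$ and $y_i$ be the reduced operators of $P_i\zeta$ and $U_iP_i\zeta$. These define a round.

Given a round, purify $x_i$ and $y_i$ using the range of $P_i$, with the same vector for $x_0$ and $y_0$. For $i\ge1$ the two vectors purify the same operator on the qudits other than $i$. They therefore differ by a unitary on qudit $i$ and the range of $P_i$, and these unitaries form a query. Any two purifications of one operator differ by a unitary on $\mathcal R$, which joins consecutive rounds and fixes the endpoints. ∎

**Theorem 12.** Let $\rho,\sigma$ be states of $n$ qudits.

1. $\|\rho-\sigma\|_{W_1}$ is the infimum of the expected number of queries over protocols converting $\rho$ into $\sigma$.
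2. $\mathbb W_\infty(\rho,\sigma)$ is the least $T$ for which a $T$-query protocol converts $\rho$ into $\sigma$.
3. For finite $p$ and every integer $T\ge1$, some $2T$-query protocol converts $\rho$ into a state $\omega$ with
$$\mathsf B(\omega,\sigma)^2\le4\big(\mathbb W_p(\rho,\sigma)/T\big)^p.\tag{6}$$
For $p=1$, $T$ queries suffice.

*Proof.* A sequence of $T$ rounds is a plan whose speeds all equal $T$ and whose first-order cost is the total mass. By Lemma 11, no protocol does better than claimed in parts 1 and 2.

For the other direction, take a nonempty plan $Q$ and a number $v>0$. Let $k(j)$ be the least integer $k$ with $s_j<k/v$. Call entry $j$ *fast* if $t_j<k(j)/v$, and *slow* otherwise. A fast entry lasts less than $1/v$.

Let $A_k,B_k$ be the sums of $q_ja_j$ and $q_jb_j$ over fast entries with $k(j)=k$. Define $A_k',B_k'$ in the same way for slow entries. For $1\le k\le v$ put
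$$\rho_k=\rho+\sum_{j:\,k(j)\le k}q_j(b_j-a_j),\qquad E_k=\rho_{k-1}-A_k-A_k'+B_k,$$
where $\rho_0=\rho$. The operator $E_k$ accounts for exactly the withdrawals made before time $k/v$, and for at least the deliveries made before that time. Hence $E_k\ge S_Q((k/v)^-)\ge0$, and also $\rho_k=E_k+B_k'\ge0$. It follows that
$$\rho_{k-1}+B_k=E_k+A_k+A_k'\quad\text{and}\quad\rho_k+B_k=E_k+B_k+B_k'\tag{7}$$
are joined by a round.

First let $v$ be the largest speed in $Q$. Then no entry is fast and every $k(j)$ is at most $\lfloor v\rfloor$. So (7) gives $\lfloor v\rfloor$ rounds from $\rho$ to $\sigma$, of total mass $\operatorname{cost}_1(Q)$. Together with Theorem 9, this proves parts 1 and 2.

For part 3 take $v=T$, and put $c=\frac1T\sum_kB_k$. Fast entries last less than $1/T$, so $\operatorname{Tr}c\le\operatorname{cost}_p(Q)/T^p$. Split $\rho$ into $T$ equal parts, and let part $r$ undergo step $k$ of (7) in round $r+k-1$. In any round, each step is used by at most one part, so a single copy of $B_k/T$ suffices for step $k$. This joins $\rho+c$ to $\sigma+c$ in $2T-1$ rounds.

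Purify $\rho,\sigma,c$ by vectors $\Psi,\Phi,\xi$, where $\xi$ uses a subspace of $\mathcal R$ orthogonal to those used by the other two. Lemma 11 gives a protocol $U$ with $U(\Psi+\xi)=\Phi+\xi$. Hence
$$\|U\Psi-\Phi\|^2=\|\xi-U\xi\|^2\le4\operatorname{Tr}c.$$
The set of states reachable in $2T$ rounds is compact, so we may pass to the infimum over $Q$. For $p=1$, apply the same argument to the $T$ rounds that Lemma 7 builds from an optimal flow. ∎

Part 1 answers the question in [BSF24] of what Lipschitz observables detect. They certify lower bounds on the cost of converting one state into another, just as adversary matrices do for query problems, and the best such bound is tight.

### 6.2 Transportation inequalities for product states

**Theorem 13.** There is a universal constant $C$ such that, for every product state $\sigma=\sigma_1\otimes\dots\otimes\sigma_n$, every state $\rho$, every $1\le p<\infty$ and every $1<\alpha\le\infty$,
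$$\mathbb W_p(\rho,\sigma)\le C\sqrt{n\Big(D_\alpha(\rho\|\sigma)+\frac{\alpha}{\alpha-1}\,p\Big)}.$$

Here $\alpha/(\alpha-1)$ is read as $1$ when $\alpha=\infty$. The bound is optimal up to the constant, already for diagonal states. Let $\sigma$ be uniform on $n$ bits, and let $\rho$ be uniform on the smallest ball about $0^n$ of measure at least $e^{-k}$. Suppose $k\ge1$ and $k+p$ is at most a small multiple of $n$. By standard binomial estimates, strings of weight above $n/2+\sqrt{np}$ have mass $e^{-O(p)}$ and lie at distance $\Omega(\sqrt{n(k+p)})$ from the ball. Theorem 9 then gives $\mathbb W_p(\rho,\sigma)=\Omega(\sqrt{n(k+p)})$.

The proof has three stages. We first reach a state that contains a constant fraction of a very accurate copy of $\rho$. We then raise this fraction to one by amplitude amplification. Finally we remove the remaining error by recursion.

We may assume that $\sigma$ has full rank. Indeed, mixing each $\sigma_i$ with a fraction $\epsilon$ of the maximally mixed state raises $D_\alpha$ by at most $-n\log(1-\epsilon)$, and $\mathbb W_p$ is continuous.

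For a square matrix $X$ put $\|X\|_\sigma=\|\sigma^{-1/2}X\|_\infty$. Then $XX^\dagger\le e^k\sigma$ holds exactly when $\|X\|_\sigma^2\le e^k$. For an integer $T$ define
$$\mathcal K_T=\{X:XX^\dagger\le\omega\text{ for some state }\omega\text{ with }\mathbb W_\infty(\sigma,\omega)\le T\}.$$
This set has three properties:

- It is convex, because $X\mapsto XX^\dagger$ is operator convex and the balls of $\mathbb W_\infty$ are convex.
- It is closed under right multiplication by contractions.
- It is closed under left multiplication by $\sigma^{it}$, because this is a product unitary that fixes $\sigma$.

Marton's inequality lets us approximate a target by an element of $\mathcal K_T$ with constant error. The next lemma arranges that the error is again dominated by a multiple of $\sigma$, so that it can be approximated in turn.

**Lemma 14.** Let $k\ge3$, $w>0$ and $T\ge256\sqrt{nk}$. If $\|X\|_2\le1$ and $\|X\|_\sigma^2\le e^k$, then there is $Z\in\sqrt{1+(k+14)/w}\;\mathcal K_T$ with
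$$\|4(X-Z)\|_2\le1,\qquad\|4(X-Z)\|_\sigma^2\le e^{k+w+16}.$$

*Proof.* If $\|X\|_2\le1/4$, take $Z=0$. Otherwise the normalisation of $XX^\dagger$ is at most $16e^k\sigma$. By (2), it lies within $\sqrt{nk}$ of $\sigma$ in $\|\cdot\|_{W_1}$. Theorem 12 with $p=1$ then gives $Y\in\mathcal K_T$ with $\|X-Y\|_2\le1/8$.

Put $\tau=X^\dagger X$. Multiplying $Y$ on the right by the support projector of $\tau$ does not increase the error, so we may work with matrices that vanish on $\ker\tau$. On these matrices define the self-adjoint map
$$\mathcal L(Y)=Y\log\tau-(\log\sigma)Y,\qquad\text{so that}\qquad e^{z\mathcal L}Y=\sigma^{-z}Y\tau^z.$$
We have $\|e^{\mathcal L/2}X\|_2\le\|X\|_\sigma\|\tau^{1/2}\|_2\le e^{k/2}$. We also have $\|e^{-\mathcal L/2}X\|_2\le1$, because $X\tau^{-1/2}$ is a partial isometry. By Markov's inequality, the spectral component of $X$ outside $[-7,k+7]$ has squared norm at most $2e^{-7}<1/256$.

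Let $g$ equal one on $[-7,k+7]$ and fall linearly to zero over a further length $w$ on each side. Put $Y'=g(\mathcal L)Y$. Since $0\le g\le1$,
$$\|X-Y'\|_2\le\tfrac1{16}+\tfrac18.$$
The function $g$ is $1/w$ times the convolution of two indicator functions, of intervals with lengths $w$ and $k+14+w$. By Plancherel's theorem and Cauchy–Schwarz, $g(u)=\int\hat g(t)e^{itu}\,dt$ with $\int|\hat g|\le A$, where $A=\sqrt{1+(k+14)/w}$. Each $e^{it\mathcal L}Y$ lies in $\mathcal K_T$, so $Y'\in A\mathcal K_T$.

Let $M=Y'^\dagger\sigma^{-1}Y'$. The support of $g$ gives
$$\operatorname{Tr}\tau M=\|e^{\mathcal L/2}Y'\|_2^2\le e^{k+7+w}.$$
Let $P$ be the spectral projector of $M$ for eigenvalues at most $256e^{k+7+w}$, and put $Z=Y'P\in A\mathcal K_T$. Then $\|X(\mathbb I-P)\|_2^2=\operatorname{Tr}\tau(\mathbb I-P)\le1/256$, so $\|X-Z\|_2\le\frac3{16}+\frac1{16}=\frac14$.

Finally, $\|Z\|_\sigma\le16e^{(k+7+w)/2}$. Hence $\|4(X-Z)\|_\sigma^2\le68^2e^{k+7+w}\le e^{k+w+16}$. ∎

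We now add up successive corrections. They are combined linearly, as in a linear combination of unitaries [CW12], so their query counts do not add.

**Lemma 15.** Let $k\ge3$ be an integer and let $\rho\le e^k\sigma$ be a state. There are states $\rho'$ and $\omega$ with
$$\mathsf B(\rho,\rho')\le e^{-k},\qquad\rho'\le e^{19k}\sigma,\qquad\rho'\le64\,\omega,\qquad\mathbb W_\infty(\sigma,\omega)\le C\sqrt{nk}.$$

*Proof.* Put $T=\lceil256\sqrt{19nk}\rceil$, $X_0=\sqrt\rho$ and $k_0=k$. For $r=0,\dots,k-1$, apply Lemma 14 to $X_r$ with parameters $k_r$ and $w_r=2^{-r}k$. Call the result $Z_r$, and set
$$X_{r+1}=4(X_r-Z_r),\qquad k_{r+1}=k_r+w_r+16.$$
Every $k_r$ is at most $19k$, so the lemma applies at each step and $Z_r\in5\cdot2^{r/2}\mathcal K_T$.

Let $Z=\sum_{r<k}4^{-r}Z_r=X_0-4^{-k}X_k$. Since $5\sum_{r\ge0}2^{-3r/2}<7.8$, convexity gives $Z\in7.8\,\mathcal K_T$. We also have $\|Z\|_2\ge63/64$. The matrix $X'=Z/\|Z\|_2$ therefore lies in $8\mathcal K_T$, and it satisfies
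$$\|X'-X_0\|_2\le2\cdot4^{-k}\le e^{-k},\qquad\|X'\|_\sigma\le\tfrac{64}{63}\big(e^{k/2}+4^{-k}e^{19k/2}\big)\le e^{19k/2}.$$
Take $\rho'=X'X'^\dagger$, and let $\omega$ witness that $X'/8\in\mathcal K_T$. ∎

Amplitude amplification requires a reflection about the initial vector. Let the workspace be $R_1\cdots R_nE$, let $\Psi_i$ purify $\sigma_i$ using $R_i$, and put $\Psi=\bigotimes_i\Psi_i\otimes|0\rangle_E$. The following argument is modelled on the small-error search of [BCWZ99]. A random running time makes it exact.

**Lemma 16.** For every unit vector $\zeta$, the reduced states of $\zeta$ and $\zeta'=(\mathbb I-2|\Psi\rangle\langle\Psi|)\zeta$ on the system are within $17\sqrt{np}$ in $\mathbb W_p$.

*Proof.* Put $q=\lceil p\rceil$. We may assume $q<n$, since the diameter is at most $2n$.

The projectors $\Pi_i=|\Psi_i\rangle\langle\Psi_i|$ commute. For $x\in\{0,1\}^n$, let $\Pi^x$ project onto the joint eigenspace on which $\Pi_i=1-x_i$ for all $i$. On that space, the query $\sum_i|i\rangle\langle i|\otimes(2\Pi_i-\mathbb I)$ acts on an index register as the phase oracle of $x$.

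Start a fresh index register in the uniform superposition $u$ and run $r$ Grover iterations. This maps $\zeta\otimes u$ to $\sum_x\Pi^x\zeta\otimes u_x$, where $u_0=u$ and
$$\langle u|u_x\rangle=\cos(r\phi_{|x|}),\qquad\phi_j=2\arcsin\sqrt{j/n}\in\big[2\sqrt{j/n},\pi\big].$$
We make $q+1$ such runs, with fresh registers and independent random lengths.

For $1\le j\le q$, put $r_j=\lceil\pi/(2\phi_j)\rceil\le2\sqrt{n/j}$. Then $\cos(r_j\phi_j)\le0$. Run $j$ has length $r_j$ or $0$, with probabilities chosen so that $\mathbb E\cos(r\phi_j)=0$. These runs use at most $4\sqrt{nq}$ queries in total.

For the last run, put $\delta=2\sqrt{q/n}$. Let $h$ be the function on the circle that is proportional to $\cos^q(\pi\phi/\delta)$ for $|\phi|\le\delta/2$ and vanishes elsewhere, normalised in $L^2$. Draw $r\in\mathbb Z$ with probability $|\hat h(r)|^2$, and use $|r|$ iterations. Then $\mathbb E\cos(r\phi)$ is the autocorrelation of $h$. It vanishes on $[\delta,\pi]$, and in particular at $\phi_j$ for every $j>q$.

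The function $h$ has $q$ weak derivatives in $L^2$. On its support it is a sum of mutually orthogonal exponentials whose frequencies are at most $q\pi/\delta$ in absolute value. Hence
$$\mathbb Er^{2q}=\|h^{(q)}\|_2^2\le(q\pi/\delta)^{2q}\le(2\sqrt{nq})^{2q}.$$
The total number of queries in all runs thus has $L^p$ norm at most $6\sqrt{nq}$.

Discard the index registers and average over the lengths. The resulting channel multiplies each block $\Pi^x(\cdot)\Pi^0$ by zero when $x\ne0$, and fixes the block $\Pi^0(\cdot)\Pi^0$. By Theorem 12, convexity and continuity, it moves the reduced state of the system by at most $6\sqrt{nq}$ in $\mathbb W_p$.

Write $\zeta=\lambda\Psi+\eta$ with $\eta\perp\Psi$. The difference $|\zeta\rangle\langle\zeta|-|\zeta'\rangle\langle\zeta'|$ is a combination of $|\eta\rangle\langle\Psi|$ and its adjoint. The channel sends $|\eta\rangle\langle\Psi|$ to $\Pi^0|\eta\rangle\langle\Psi|$. Here $\Pi^0\eta=\bigotimes_i\Psi_i\otimes e$ with $e\perp|0\rangle_E$, so the partial trace over $E$ vanishes. Both vectors therefore lead to the same state of the system. Their reduced states are within $12\sqrt{nq}\le17\sqrt{np}$. ∎

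Fix $p$, and let $\Theta(k)$ be the supremum of $\mathbb W_p(\rho,\sigma)$ over states $\rho\le e^k\sigma$. This function is nondecreasing and at most $2n$.

**Lemma 17.** If states $\rho,\rho'\le e^k\sigma$ satisfy $\mathsf B(\rho,\rho')\le\epsilon$ with $0<\epsilon\le1$, then
$$\mathbb W_p(\rho,\rho')\le4\epsilon^{1/p}\,\Theta\big(k+\log(9/\epsilon^2)\big).$$

*Proof.* Write $\rho=XX^\dagger$ and $\rho'=YY^\dagger$ with $\|X-Y\|_2\le\epsilon$. Put $Z_\pm=\frac12(X+Y)\pm\frac1\epsilon(X-Y)$. Then
$$\rho-\rho'=\tfrac\epsilon2\big(Z_+Z_+^\dagger-Z_-Z_-^\dagger\big).$$
Both $Z_\pm$ have squared Hilbert–Schmidt norm $1+(\epsilon^{-2}-\frac14)\|X-Y\|_2^2$, which lies in $[1,2]$. Also $\|Z_\pm\|_\sigma\le3e^{k/2}/\epsilon$. So $\rho-\rho'=\epsilon'(\omega_+-\omega_-)$ for some $\epsilon'\le\epsilon$ and states $\omega_\pm\le9\epsilon^{-2}e^k\sigma$. Apply (4), and bound each of its two distances by passing through $\sigma$. ∎

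*Proof of Theorem 13.* Let $k\ge4p$ be an integer and let $\rho\le e^k\sigma$. Take $\rho'$ and $\omega$ from Lemma 15, and put $\theta=\pi/26$. Since $\sin^2\theta<1/64$, we have $\omega\ge\sin^2\theta\,\rho'$. By Theorem 12 and Lemma 11, there is a protocol $U$ with $T\le C\sqrt{nk}$ queries such that
$$U\Psi=\sin\theta\,\Phi+\cos\theta\,\Phi^\perp.$$
Here $\Phi$ purifies $\rho'$, and the unit vectors $\Phi,\Phi^\perp$ use orthogonal subspaces of the workspace.

Six steps of amplitude amplification [BHMT02] raise the angle to $13\theta=\pi/2$, and so produce $\Phi$ exactly, up to sign. The whole procedure uses $U$ or $U^\dagger$ thirteen times, and the reflection about $\Psi$ six times. Its other operations act only on the workspace. By the triangle inequality and Lemma 16,
$$\mathbb W_p(\sigma,\rho')\le13T+102\sqrt{np}\le C\sqrt{nk}.$$

Applying Lemma 17 to $\rho$ and $\rho'$ now gives
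$$\Theta(k)\le C\sqrt{nk}+4e^{-k/p}\,\Theta(22k)\le C\sqrt{nk}+4e^{-4}\,\Theta(22k).$$
The function $\Theta$ is bounded and $4e^{-4}\sqrt{22}<1/2$, so iterating gives $\Theta(k)\le C\sqrt{nk}$. By monotonicity,
$$\Theta(k)\le C\sqrt{n(k+p)}\qquad\text{for all }k\ge0.\tag{8}$$
This is the theorem for $\alpha=\infty$.

For general $\alpha$, put $\beta=\alpha/(\alpha-1)$ and abbreviate $D_\alpha=D_\alpha(\rho\|\sigma)$. For $j\ge1$, apply (3) with $\epsilon^2=e^{-2jp}/8$ and normalise, noting that $\operatorname{Tr}\tilde\rho\ge1-\epsilon^2$. This gives states $\rho_j$ with
$$\rho_j\le e^{D_\alpha+5\beta jp}\sigma,\qquad\mathsf B(\rho,\rho_j)\le\tfrac12e^{-jp}.$$
By (8), $\mathbb W_p(\sigma,\rho_1)\le C\sqrt{n(D_\alpha+\beta p)}$. By Lemma 17 and (8),
$$\mathbb W_p(\rho_j,\rho_{j+1})\le Ce^{-j}\sqrt{jn(D_\alpha+\beta p)}.$$
Summing over $j$ and using continuity completes the proof. ∎

**Corollary 18.** Let $\sigma$ be a product state.

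1. For $0<\epsilon\le1/2$, $\sigma$ can be converted into any state $\rho$, up to Bures distance $\epsilon$, with at most $C\sqrt{n(D_2(\rho\|\sigma)+\log(1/\epsilon))}$ queries.
2. If $\rho$ commutes with $\sigma$, then $\mathbb W_2(\rho,\sigma)^2\le Cn(D(\rho\|\sigma)+1)$. This covers every $\rho$ when $\sigma$ is maximally mixed.

*Proof.* For part 1, use (6) with $p=2\log_2(2/\epsilon)$ and $T=\lfloor2\mathbb W_p(\rho,\sigma)\rfloor+1$, and apply Theorem 13 with $\alpha=2$.

For part 2, assume that $D(\rho\|\sigma)$ is finite. Split $\rho=\sum_{j\ge0}m_j\rho_j$ into states according to the integer part $j$ of the positive part of $\log\rho-\log\sigma$. Then $\rho_j\le e^{j+1}\sigma/m_j$. Since $x\log x\ge-1/e$, we also have $\sum_jjm_j\le D(\rho\|\sigma)+1$. Convexity and (8) give
$$\mathbb W_2(\rho,\sigma)^2\le Cn\sum_jm_j\big(j+3+\log(1/m_j)\big).$$
Comparison with the geometric distribution gives $\sum_jm_j\log(1/m_j)\le\sum_jjm_j+1$, which proves the claim. ∎

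### 6.3 Limits of separable couplings

Let $W_p^H$ be the distance of [BSF24] for the pure-state metric $\|\psi-\varphi\|_{W_1}$, and let $\|\cdot\|_{DW_1^H}$ be its dual norm.

**Theorem 19.** Let $n\ge125$, and let $\tau$ be the maximally mixed state of $n$ qubits. There are states $\rho,\sigma$ such that, for every $1\le p\le\infty$,
$$W_p^H(\rho,\tau)\le9,\qquad W_p^H(\tau,\sigma)\le9,\qquad W_p^H(\rho,\sigma)\ge n/25.$$
In particular, $\|\rho-\sigma\|_{DW_1^H}\le18$.

*Proof.* Split the qubits into a block $A$ of nine and the remainder $B$, of dimensions $m=512$ and $N=2^{n-9}$. Take independent Haar unitaries $U_1,\dots,U_m$ on $B$, and define the isometry $V=m^{-1/2}\sum_i|i\rangle\otimes U_i$ from $B$ to $AB$. Put
$$\rho=|1\rangle\langle1|\otimes\mathbb I/N,\qquad\sigma=VV^\dagger/N.$$
Both states are maximally mixed on $B$, so a uniformly random Pauli operator on $A$ takes each of them to $\tau$. Such an operator moves a pure state by at most $9$. This gives the two upper bounds. The bound on the dual norm follows, since that norm is dominated by $W_1^H$.

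Put $T=\lfloor n/6\rfloor$, and let $\mathcal O$ be the span of the Pauli strings of weight at most $T$. With $h_2$ the binary entropy,
$$\dim\mathcal O\le2^{n(h_2(1/6)+\frac16\log_23)}\le2^{0.92n}\le N.$$
For vectors $x,y$ in the unit ball of $B$ and a contraction $O\in\mathcal O$, put
$$f(x,y,O)=\operatorname{Re}\langle Vy|O|1,x\rangle=m^{-1/2}\sum_i\operatorname{Re}\langle U_iy|z_i\rangle,$$
where $O|1,x\rangle=\sum_i|i\rangle\otimes z_i$, so that $\sum_i\|z_i\|^2\le1$.

A uniform unit vector $u\in\mathbb C^N$ satisfies $\mathbb Ee^{\lambda\operatorname{Re}\langle u|z\rangle}\le e^{\lambda^2\|z\|^2/(4N)}$, by comparison with Gaussian moments. For fixed arguments, independence therefore gives $\Pr[f>1/4]\le e^{-mN/16}=e^{-32N}$.

Each of the three unit balls has real dimension at most $2N$, and so has a $\frac1{12}$-net of size at most $25^{2N}$. Since $25^6<e^{32}$, some choice of the unitaries has $f\le1/4$ on the product of the nets. The form $f$ is real-trilinear with norm at most one, so $f\le1/2$ everywhere.

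Now take pure states $\psi$ and $\varphi$ in the supports of $\rho$ and $\sigma$. Theorem 12 gives a $T$-query protocol $U$ and unit workspace vectors $w,w'$ such that $O=\langle w'|U|w\rangle$ satisfies
$$\operatorname{Re}\langle\varphi|O|\psi\rangle\ge1-2\|\psi-\varphi\|_{W_1}/T.$$
Each query is a sum of terms acting on at most one qubit of the system, so $O$ is a contraction in $\mathcal O$. The left side is then at most $1/2$, which gives $\|\psi-\varphi\|_{W_1}\ge T/4\ge n/25$. Every plan of [BSF24] from $\rho$ to $\sigma$ consists of such pairs. ∎

## 7. Conclusion

Allowing transport to unfold in time places the quantum $W_1$ distance in a family of metrics of all orders. This family agrees exactly with the classical one, has a dual, and describes a physical conversion process. It also obeys a transportation inequality for product states at the classical Gaussian rate.

Some questions remain open. We do not know whether the second part of Corollary 18 holds when $\rho$ and $\sigma$ do not commute. It is also natural to ask for Theorem 13 when $\sigma$ is a Gibbs state. The product structure enters its proof in three places: Marton's inequality, the locality of $\sigma^{it}$, and the reflection in Lemma 16.

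## Appendix A. Proof of Proposition 5

Extend $\Delta^p$ homogeneously to a function $G$ on pairs of positive operators of equal trace. Then $G$ is jointly subadditive, and $G^{1/p}$ satisfies the triangle inequality.

Every interval contains a dyadic interval of at least a quarter of its length. Shrinking the intervals of a plan in this way can only increase its stock, and it multiplies the cost by at most $4^{p-1}$. It is therefore enough to show that $G(\rho,\sigma)\le\operatorname{cost}_p(Q)$ when all intervals of $Q$ are dyadic. We use induction on the dyadic depth, starting from the empty plan.

Let $A$ and $B$ be the sums of $q_ja_j$ and $q_jb_j$ over the entries with interval $[0,1]$. By subadditivity, $G(A,B)$ is at most the cost of these entries. The operators $\rho'=\rho-A\ge S_Q(0)$ and $\sigma'=\sigma-B\ge S_Q(1^-)$ are positive.

Each remaining entry lies in one half of $[0,1]$. After rescaling time, the entries in the first half form a plan from $\rho'$ to an operator $\omega\ge S_Q((1/2)^-)\ge0$. Those in the second half form a plan from $\omega$ to $\sigma'$. If these two plans have costs $c_1$ and $c_2$, the induction hypothesis gives
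$$G(\rho',\sigma')\le\big(c_1^{1/p}+c_2^{1/p}\big)^p\le2^{p-1}(c_1+c_2).$$
The right side is exactly the cost of the remaining entries in $Q$. Adding the bound on $G(A,B)$ completes the induction. ∎
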